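\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bfeta}{\bm{\eta}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\thd}{\theta_{\mathrm{d}}}
\newcommand{\kd}{\mathbf{k}_{\mathrm{d}}}

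\title{\textbf{A Short Proof of Input-to-State Safety for\\ Optimal-Decay Control Barrier Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety filter is only as useful as the guarantee it retains under disturbances. Cohen, Ong, and Ames showed that the optimal-decay filter of an input-to-state safe control barrier function keeps an enlarged safe set invariant for disturbances below an explicit bound. They also showed that it keeps the original set invariant under a further condition on the boundary. We derive both conclusions from one chain of inequalities, assuming continuous system data and a continuously differentiable barrier. The proof needs no formula for the filter, no regularity of the filter, and no invariance or comparison theorem. We then recover their two backstepping theorems, under the same rank conditions, from a single argument. A scalar example shows that the constants in the chain cannot be lowered.
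\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) \cite{Ames17} turn a safety requirement into an affine constraint on the input. When disturbances act on the system, input-to-state safety (ISSf) \cite{Kolathaya19,Alan22} bounds the resulting violation in terms of their size. Optimal-decay (OD) CBFs \cite{Zeng21,Ong25} make the constraint easier to meet by letting the controller choose the decay rate. Cohen, Ong, and Ames \cite{Cohen26} combined these ideas to treat unmatched disturbances. Their main safety result \cite[Thm.~1]{Cohen26} states that the associated quadratic program (QP) enforces ISSf for disturbances below an explicit bound, and exact safety under an additional boundary condition.

The proof in \cite{Cohen26}, which is the only one we know of, has several prerequisites. The QP is solved in closed form, following the case analysis of the optimality conditions in \cite[Lemma~4]{Ong25}. This formula identifies the decay rate outside the safe set and supports a claim of Lipschitz continuity. A lemma on regular values then prepares an application of Nagumo's theorem. The second conclusion is obtained from another invariance result in \cite{Ong25}.

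General theorems could shorten this route. Konda, Ames, and Coogan \cite[Thm.~1]{Konda} avoid regular values by comparison with the minimal solution of a scalar equation. Their result asks for a continuous vector field and for a bound expressed through the value of the barrier alone, which is not the form of the boundary condition in \cite{Cohen26}. Closest to our argument is the criterion of Maghenem and Sanfelice \cite[Thm.~1]{Maghenem}. Applying it as stated requires regularity of the closed loop, hence of the QP solution, and an outer neighborhood of the boundary for each of the two conclusions.

In this paper, we instead ask what must be true of a solution that leaves a superlevel set of the barrier. The two constraints of the QP answer this with one chain of inequalities, whose right end gives the first conclusion and whose left end gives the second. The ingredients are classical. Arguing from an exit time is familiar from input-to-state stability \cite{Sontag89} and is how \cite[Thm.~1]{Maghenem} is proved. The completed square is that of \cite{Kolathaya19,Alan22}. Our observation is that they suffice for the whole theorem, with no analysis of the QP beyond its feasibility.

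Our contributions are thus: i) a short, self-contained proof of \cite[Thm.~1]{Cohen26} for continuous system data, valid for every feedback that satisfies the constraints of the QP; ii) a common proof of the backstepping results \cite[Thms.~2 and~3]{Cohen26} under their hypotheses, based on the case distinction of \cite{Taylor22}.

\section{Background}

\noindent\textbf{Systems and Safe Sets:}
We study the system:
\begin{equation}\label{eq:sys}
\dot\bx=\bff(\bx)+\bg(\bx)\bu+\bw(\bx)\bd,
\end{equation}
with state $\bx\in\R^n$, input $\bu\in\R^m$, and continuous\footnote{In \cite{Cohen26}, $\bff$ and $\bg$ are smooth, $\bd$ is piecewise continuous, and the regularity of $\bw$ is left implicit.} $\bff,\bg,\bw$. The disturbance $\bd$ is measurable, with essential supremum norm $\|\bd\|_\infty$. Let $h:\R^n\to\R$ be continuously differentiable, with $b\coloneqq-\inf h$ and $c\coloneqq\sup h$ in $(0,\infty]$. Write $L_{\bff}h=\nabla h\,\bff$, and likewise for $\bg$ and $\bw$. Put:
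\begin{equation*}
\Omega_r\coloneqq\{h\geq-r\},\qquad \Sc\coloneqq\Omega_0,\qquad \Dc\coloneqq\{h>-b\}.
\end{equation*}
As in \cite{Cohen26}, $\partial\Sc$ is the set $\{h=0\}$, so $\mathrm{Int}(\Sc)=\{h>0\}$.

Given a feedback $\bk:\Dc\to\R^m$, a \emph{solution} is a locally absolutely continuous curve in $\Dc$ that satisfies \eqref{eq:sys} with $\bu=\bk(\bx)$ almost everywhere. A set is \emph{forward invariant} if every solution that starts in it stays in it for as long as the solution exists. Uniqueness of solutions is not assumed.

\begin{definition}[\cite{Kolathaya19}]\label{def:issf}
The set $\Sc$ is \emph{ISSf} if there are a class $\K$ function $\gamma$ on an interval $[0,a)$, with limit $b$ at $a$, and a number $\delta\in[0,a)$ such that $\Sc_\delta\coloneqq\Omega_{\gamma(\delta)}$ is forward invariant whenever $\|\bd\|_\infty\leq\delta$.
\end{definition}

\noindent\textbf{Optimal-Decay ISSf-CBFs:}
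An extended class $\K$ function is a continuous, strictly increasing $\alpha:(-b,c)\to\R$ with $\alpha(0)=0$. It is understood to be defined at $c$ if $h$ attains that value. We write $\alpha(-b)\in[-\infty,0)$ for its limit at $-b$.

\begin{definition}[\cite{Cohen26}]\label{def:od}
The function $h$ is an \emph{OD-ISSf-CBF} for \eqref{eq:sys} if, for some extended class $\K$ function $\alpha$ and constants $\thd,\varepsilon>0$, each $\bx\in\Dc$ admits $\bu\in\R^m$ and $\omega\geq\thd$ with $\rho(\bx,\bu,\omega)>0$, where:
\begin{equation*}
\begin{aligned}
\rho(\bx,\bu,\omega)\coloneqq{}&L_{\bff}h(\bx)+L_{\bg}h(\bx)\bu\\
&+\omega\alpha(h(\bx))-\tfrac1\varepsilon\|L_{\bw}h(\bx)\|^2.
\end{aligned}
\end{equation*}
\end{definition}

For a nominal controller $\kd$ and a weight $p>0$, the filter $(\bk(\bx),\theta(\bx))$ of \cite{Cohen26} is the minimizer of:
\begin{equation}\label{eq:qp}
\begin{aligned}
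\min_{\bu,\,\omega}\quad&\tfrac12\|\bu-\kd(\bx)\|^2+\tfrac p2(\omega-\thd)^2\\
\text{s.t.}\quad&\rho(\bx,\bu,\omega)\geq0,\qquad\omega\geq\thd.
\end{aligned}
\end{equation}
The feasible set is closed, convex, and nonempty by Def.~\ref{def:od}, and the cost is strongly convex. Hence the minimizer exists and is unique. The only property of it that we use is:
\begin{equation}\label{eq:feasible}
\rho(\bx,\bk(\bx),\theta(\bx))\geq0,\quad\theta(\bx)\geq\thd,\quad\forall\bx\in\Dc.
\end{equation}

\section{Safety of Optimal-Decay ISSf-CBFs}

We first record two necessary conditions for a solution to leave a superlevel set of $h$.

\begin{lemma}\label{lem:exit}
Let $(\bk,\theta)$ satisfy \eqref{eq:feasible}, let $\|\bd\|_\infty\leq\delta$, and let $r\in[0,b)$. If some solution leaves $\Omega_r$, then both of the following hold:
\begin{enumerate}
\item[(a)] $-\thd\alpha(-r)<\varepsilon\delta^2/4$;
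\item[(b)] $\|L_{\bw}h\|\leq\varepsilon\delta$ at some point where $h=-r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along the solution, write $y(t)=h(\bx(t))$ and $\ell(t)=\|L_{\bw}h(\bx(t))\|$. The function $y$ is locally absolutely continuous, and \eqref{eq:feasible} gives, for almost every $t$:
\begin{equation}\label{eq:ydot}
\dot y\geq-\theta(\bx)\alpha(y)+\ell^2/\varepsilon-\ell\delta.
\end{equation}
Suppose $y(0)\geq-r>y(T)$, and let $\tau$ be the last time in $[0,T]$ with $y(\tau)=-r$. For every $s\in(\tau,T]$ we have $\int_\tau^s\dot y\,dt=y(s)+r<0$. So there are times $t\in(\tau,T]$, arbitrarily close to $\tau$, at which \eqref{eq:ydot} holds and $\dot y<0$. At these times, $y<-r\leq0$ and $\theta(\bx)\geq\thd$, so:
\begin{equation}\label{eq:chain}
0\leq-\thd\alpha(-r)\leq-\theta(\bx)\alpha(y)<\ell\Big(\delta-\frac{\ell}{\varepsilon}\Big)\leq\frac{\varepsilon\delta^2}{4},
\end{equation}
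where the last step is $(\ell-\varepsilon\delta/2)^2\geq0$. This contains (a). It also shows that $\ell(\delta-\ell/\varepsilon)>0$, so $\ell(t)<\varepsilon\delta$. Letting $t\to\tau$ along these times gives (b) at the point $\bx(\tau)$.
\end{proof}

The safety theorem follows by making two choices of $r$.

\begin{theorem}[cf.\ {\cite[Thm.~1]{Cohen26}}]\label{thm:main}
Let $h$ be an OD-ISSf-CBF for \eqref{eq:sys}, let $\bk$ be given by \eqref{eq:qp}, and let $\|\bd\|_\infty\leq\delta$.
\begin{enumerate}
\item[i)] If $\delta^2<-2\thd\alpha(-b)/\varepsilon$, then $\Sc$ is ISSf, and $\Sc_\delta$ is forward invariant for:
\begin{equation}\label{eq:gamma}
\gamma(\delta)=-\alpha^{-1}\Big(-\frac{\varepsilon\delta^2}{2\thd}\Big).
\end{equation}
\item[ii)] If $\|L_{\bw}h(\bx)\|>\varepsilon\delta$ for every $\bx\in\partial\Sc$, then $\Sc$ is forward invariant.
\end{enumerate}
\end{theorem}

\begin{proof}
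Let $a=\sqrt{-2\thd\alpha(-b)/\varepsilon}\in(0,\infty]$. Since $\alpha$ is continuous and strictly increasing, $\gamma$ is a class $\K$ function from $[0,a)$ onto $[0,b)$, as Def.~\ref{def:issf} requires. For i), take $r=\gamma(\delta)$. Then $-\thd\alpha(-r)=\varepsilon\delta^2/2$, so (a) fails. For ii), take $r=0$, so that (b) fails. In either case, no solution leaves $\Omega_r$.
\end{proof}

With $\delta=\|\bd\|_\infty$, this gives all of \cite[Thm.~1]{Cohen26}. Part ii) is slightly stronger than the original, which assumes the bound in i) together with $\inf_{\partial\Sc}\|L_{\bw}h\|>\varepsilon\delta$. Both parts hold for any feedback satisfying \eqref{eq:feasible}, continuous or not.

\begin{remark}
Because (a) is strict, the same proof gives i) with $4\thd$ in place of $2\thd$, both in the disturbance bound and in \eqref{eq:gamma}. This is the gain already known for matched disturbances and a fixed decay rate \cite[Thm.~2]{Alan22}.~\hfill$\bullet$
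\end{remark}

\begin{remark}
Existence of solutions plays no role above, but it holds when $\kd$ is continuous, by a standard argument (see \cite{Mestres} for the general theory). Let $\bx_j\to\bx\in\Dc$. A pair $(\bu,\omega)$ with $\omega\geq\thd$ and $\rho(\bx,\bu,\omega)>0$ is feasible at $\bx_j$ for large $j$. Comparing costs, the minimizers at $\bx_j$ are bounded, and each of their limit points is feasible at $\bx$ and costs no more than $(\bu,\omega)$. Such pairs exist by Def.~\ref{def:od}, so by convexity they are dense in the feasible set at $\bx$. Each limit point is therefore the minimizer at $\bx$, and $\bk$ is continuous. The closed loop is then continuous in $\bx$, measurable in $t$, and locally bounded, so Carath\'eodory's theorem \cite[Ch.~1]{Filippov} gives a local solution from every point of $\Dc$. The invariant sets above are closed in $\R^n$ and lie in $\Dc$, so a solution starting in one of them cannot reach the boundary of $\Dc$.~\hfill$\bullet$
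\end{remark}

\section{Backstepping for Layered Systems}

To apply Theorem~\ref{thm:main}, one needs an OD-ISSf-CBF. Two constructions are given in \cite{Cohen26}, with separate proofs. Both concern special cases of the system:
\begin{equation}\label{eq:layered}
\begin{aligned}
\dot\bz&=\bF(\bz,\bfeta,\bu_{\bz})+\bw_{\bz}(\bz)\bd,\\
\dot{\bfeta}&=\bff_{\bfeta}(\bx)+\bg_{\bfeta}(\bx)\bu_{\bfeta}+\bw_{\bfeta}(\bx)\bd,
\end{aligned}
\end{equation}
where $\bx=(\bz,\bfeta)\in\R^{n_1}\times\R^{n_2}$, $\bu=(\bu_{\bz},\bu_{\bfeta})$, the data are continuous, and $\bF$ is affine in $\bu_{\bz}$. Let $h_{\bz}$ and $\bsig$ be continuously differentiable on an open set $\Dc_{\bz}$, with values in $\R$ and $\R^{n_2}$. For $\mu>0$, consider the candidate of \cite{Taylor22}:
\begin{equation}\label{eq:h}
h(\bx)=h_{\bz}(\bz)-\tfrac1{2\mu}\|\bfeta-\bsig(\bz)\|^2,
\end{equation}
with $\Dc\subseteq\Dc_{\bz}\times\R^{n_2}$ as in \cite{Cohen26}. Fix $\thd,\varepsilon>0$ and an extended class $\K$ function $\alpha$ defined on the range of $h$.\footnote{If $\alpha$ is given only on an interval with a finite left endpoint, replace it by $\max\{\alpha(s),s\}$ and continue it to the left with slope one. This preserves \eqref{eq:top}.}

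\begin{theorem}\label{thm:back}
Suppose that each $\bz\in\Dc_{\bz}$ admits $\bu_{\bz}$ with:
\begin{multline}\label{eq:top}
\nabla h_{\bz}(\bz)\bF(\bz,\bsig(\bz),\bu_{\bz})+\thd\alpha(h_{\bz}(\bz))\\
>\tfrac1\varepsilon\|L_{\bw_{\bz}}h_{\bz}(\bz)\|^2,
\end{multline}
and that $\bg_{\bfeta}$ has full row rank on $\Dc\setminus\mathrm{Int}(\Sc)$. Then \eqref{eq:h} is an OD-ISSf-CBF for \eqref{eq:layered}.
\end{theorem}

\begin{proof}
Fix $\bx\in\Dc$ and put $\be=\bfeta-\bsig(\bz)$. If $\be=\bzero$, the penalty in \eqref{eq:h} vanishes together with its gradient, so \eqref{eq:top} is exactly $\rho(\bx,\bu,\thd)>0$. If $h(\bx)>0$, a large $\omega$ makes $\rho$ positive. In the remaining case, the coefficient $-\be^\top\bg_{\bfeta}(\bx)/\mu$ of $\bu_{\bfeta}$ in $\rho$ is nonzero by the rank condition, so a suitable $\bu_{\bfeta}$ makes $\rho$ positive.
\end{proof}

The distinction between $\be=\bzero$ and $\be\neq\bzero$ comes from \cite[Thm.~4]{Taylor22} and also underlies the proofs in \cite{Cohen26}. The saving here is that it is made once, directly in Def.~\ref{def:od}.

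\subsection{The Strict-Feedback Case}
Here $\bu_{\bz}$ is absent and $\bF=\bff_{\bz}(\bz)+\bg_{\bz}(\bz)\bfeta$. Besides the rank condition, \cite[Thm.~2]{Cohen26} assumes a smooth virtual controller $\bk_{\bv}$ that satisfies, on $\Dc_{\bz}$:
\begin{equation}\label{eq:virtual}
L_{\bff_{\bz}}h_{\bz}+L_{\bg_{\bz}}h_{\bz}\,\bk_{\bv}+\thd\alpha(h_{\bz})>\tfrac1\varepsilon\|L_{\bw_{\bz}}h_{\bz}\|^2.
\end{equation}
This is \eqref{eq:top} with $\bsig=\bk_{\bv}$, so Theorem~\ref{thm:back} yields that result.

\subsection{The Dual-Relative-Degree Case}
For these systems, introduced in \cite{Bahati25}, $\bF=\bff_{\bz}(\bz)+\bg_{\bz}(\bz)\bpsi(\bfeta)\bu_{\bz}$. The hypotheses of \cite[Thm.~3]{Cohen26} include full row rank of $\bg_{\bfeta}$ and a smooth $\bk_{\bv}$ satisfying \eqref{eq:virtual}. They also provide a smooth map $\bfeta_{\mathrm d}$ such that $\bsig=\bfeta_{\mathrm d}\circ\bk_{\bv}$ obeys:
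\begin{equation*}
\bpsi(\bsig(\bz))\,\bpsi(\bsig(\bz))^\dagger\,\bk_{\bv}(\bz)=\bk_{\bv}(\bz),
\end{equation*}
where $\dagger$ denotes the pseudoinverse. The input $\bu_{\bz}=\bpsi(\bsig(\bz))^\dagger\bk_{\bv}(\bz)$ turns \eqref{eq:top} into \eqref{eq:virtual}, so Theorem~\ref{thm:back} yields that result as well.

\section{Examples}

Both examples use the scalar system $\dot x=u+\ell d$, with a constant $\ell>0$, and $h(x)=x$. Since $L_{\bg}h=1$, this is an OD-ISSf-CBF for every choice of $\alpha$, $\thd$, and $\varepsilon$.

\noindent\textbf{Sharpness of the Constants:}
Take $\alpha(s)=s$ and $k_{\mathrm d}(x)=-\thd x+\ell^2/\varepsilon$. The pair $(k_{\mathrm d}(x),\thd)$ is feasible for \eqref{eq:qp} at zero cost, so it is the minimizer. Under $d\equiv-\delta<0$, the closed loop is:
\begin{equation*}
\dot x=-\thd x-\ell(\delta-\ell/\varepsilon),
\end{equation*}
and every solution converges to $-\ell(\delta-\ell/\varepsilon)/\thd$. For $\ell=\varepsilon\delta/2$, the limit is $-\varepsilon\delta^2/(4\thd)$, so solutions leave every $\Omega_r$ for which (a) holds. For any $\ell\in(0,\varepsilon\delta)$, the limit is negative, so solutions leave $\Sc$. Hence neither the factor $1/4$ nor the threshold $\varepsilon\delta$ in Lemma~\ref{lem:exit} can be lowered.

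\noindent\textbf{A Filter That Is Not Lipschitz:}
Take $\alpha(s)=s^{1/3}$, $k_{\mathrm d}=0$, and $\ell=\thd=\varepsilon=1$. For $x\leq0$, the constraints of \eqref{eq:qp} read $u\geq1+\omega|x|^{1/3}$ and $\omega\geq1$, so $k(x)=1+|x|^{1/3}$. This is not Lipschitz near $\partial\Sc$. The Lipschitz continuity stated in \cite{Cohen26} therefore needs hypotheses beyond Def.~\ref{def:od}, like those of \cite[Prop.~2]{Ong25}. Theorem~\ref{thm:main} covers this filter as it stands.

\section{Conclusions}

For continuous system data, both safety guarantees of an OD-ISSf-CBF follow from the chain \eqref{eq:chain}, evaluated just after an exit time. Only the constraints of the filter enter the argument, so the guarantees persist when its cost is changed or further constraints are added, provided that it still returns a feasible pair at every point of $\Dc$. The two backstepping constructions of \cite{Cohen26} reduce, under their hypotheses, to one pointwise check of the definition.

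\end{document}
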